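# The Exact Trade-Off between Sparsity and Accuracy in Empirical Eigenfunction-Based Ranking

Claude

*Autonomous unpublished manuscript*

We determine, including the leading constant, the smallest worst-case RKHS error of a ranking algorithm that combines at most $s$ orthonormal features built from the unlabeled inputs. One algorithm attains this error for all polynomially growing budgets $s$, without knowing the regularity, the eigenvalue decay, or the noise level. It rotates the empirical eigenfunctions at random inside narrow spectral bands before truncating. For small budgets and regular spectra, its squared error is more than 5.5 times smaller than that of plain truncation, and less than half that of any selection of unrotated empirical eigenfunctions.

## 1. Introduction

Empirical eigenfunctions let a kernel method describe its output by a few coefficients. Xu, Fang, and Wang [1] used them for ranking and proved an error bound together with a bound on the number of terms. Related regression schemes appear in [2, 3]. This paper replaces the two bounds of [1] by the exact asymptotic relation between the number of terms and the best possible error.

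**1.1. The Ranking Problem.** Let $X$ be a compact metric space and $\rho$ a probability measure on $X\times[0,M]$, with marginal $\rho_X$ and regression function $f_\rho$. We observe an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ with inputs $\mathbf x$. The least squares ranking error
$$\mathcal E(f)=\iint\big(y-y'-f(x)+f(x')\big)^2\,d\rho\,d\rho$$
is minimized by $f_\rho$ and by its translates by constants.

**1.2. The Kernel and the Empirical Eigenpairs.** Let $K$ be a Mercer kernel with reproducing kernel Hilbert space (RKHS) $\mathcal H_K$, and let $\kappa^2=\sup_xK(x,x)$. Norms and inner products of functions are those of $\mathcal H_K$. Put $\zeta(x,x')=(K_x-K_{x'})/\sqrt2$ and $\bar K=m^{-1}\sum_iK_{x_i}$. The operators of [1, 4] are $L=\mathbb E\,\zeta\otimes\zeta$ and
$$L^{\mathbf x}=\binom m2^{-1}\sum_{i<i'}\zeta(x_i,x_{i'})\otimes\zeta(x_i,x_{i'})=\frac1{m-1}\sum_i(K_{x_i}-\bar K)\otimes(K_{x_i}-\bar K).\tag{1}$$
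Both have trace at most $2\kappa^2$, and $\langle Lf,f\rangle$ is the variance of $f$ under $\rho_X$. Their eigenpairs, in nonincreasing order, are $(\lambda_l,\phi_l)$ and $(\lambda_l^{\mathbf x},\phi_l^{\mathbf x})$. We assume that
$$\lambda_l\le Dl^{-\alpha}\quad\text{for some }D>0,\ \alpha\ge1.\tag{2}$$
This always holds with $\alpha=1$. Sums involving negative powers of $\lambda_l$ run over the positive eigenvalues.

Fix $r,R>0$ and $0<\sigma\le M/2$. Let $\mathcal P$ consist of all $\rho$ with marginal $\rho_X$ such that, almost everywhere,
$$f_\rho=c+L^rg\quad(c\in\mathbb R,\ \|g\|\le R),\qquad\operatorname{Var}(y\mid x)\le\sigma^2.\tag{3}$$
The target is the optimal ranking function $f_\rho^\circ=L^rg$. It is determined by $\rho$, since almost everywhere constant functions of $\mathcal H_K$ lie in $\ker L$. The setting of [1] is the case $c=0$ and $\sigma=M/2$, where the variance condition is automatic.

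The algorithm of [1] returns
$$f_\epsilon^{\mathbf z}=\sum_{\lambda_l^{\mathbf x}\ge\epsilon}c_l^{\mathbf z}\phi_l^{\mathbf x},\qquad c_l^{\mathbf z}=\frac{\sum_iy_i\langle K_{x_i}-\bar K,\phi_l^{\mathbf x}\rangle}{(m-1)\lambda_l^{\mathbf x}}.\tag{4}$$

**1.3. The Sparse Algorithms.** For an orthonormal basis $\{\psi_k\}$ of $\mathcal H_K$, let $\Sigma_s$ be the set of combinations of at most $s$ of its elements. We call an algorithm *$s$-sparse* if its output lies in $\Sigma_s$ for a basis chosen without the labels. The basis may depend on $\mathbf x$, on $\mathcal P$, and on independent randomization. The selected terms and their coefficients may depend on all the data. If the basis could use the labels, one term would always suffice.

Let $\xi$ denote a standard normal variable. For $t,v,\mu\ge0$ put
$$b(t,v)=\frac{tv}{t+v},\qquad\gamma(t,v)=\frac{t^2}{t+v},\qquad h_\mu(t)=\mathbb E\min\{t\xi^2,\mu\},$$
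with $0/0=0$. Define
$$F_\mu(t,v)=b(t,v)+h_\mu(\gamma(t,v)),\qquad\Psi(\mathbf t,\mathbf v)=\sup_{\mu\ge0}\Big\{\sum_lF_\mu(t_l,v_l)-\mu s\Big\}.$$
Call a nonnegative sequence $\mathbf t$ *admissible* if $\sum_l\lambda_l^{-2r}t_l\le R^2$. The optimal error will be
$$\mathcal R(m,s)=\sup_{\mathbf t\text{ admissible}}\Psi(\mathbf t,\mathbf v),\qquad v_l=\frac{\sigma^2}{m\lambda_l}.\tag{5}$$

**1.4. The Ranking Algorithm.** Put $\tau=\log m$ and $\epsilon_j=m^{-1}(1+1/\tau)^j$ for $j\ge0$. The $j$th *band* is $B_j=\{l:\epsilon_j\le\lambda_l^{\mathbf x}<\epsilon_{j+1}\}$. We consider only nonempty bands, of which there are $O(\tau^2)$. Let $n_j=|B_j|$, and let $P_j$ be the projection onto $H_j=\operatorname{span}\{\phi_l^{\mathbf x}:l\in B_j\}$. Set
$$w_{ij}=\frac{(L^{\mathbf x})^{-1}P_j(K_{x_i}-\bar K)}{m-1},\qquad Y_j=\sum_iy_iw_{ij}=\sum_{l\in B_j}c_l^{\mathbf z}\phi_l^{\mathbf x}.$$

Let $f^{\rm pil}$ be the pilot estimate (4) with $\epsilon=m^{-1/4}$. Let $\hat\eta_i$ be the residuals $y_i-f^{\rm pil}(x_i)$ minus their average. We shrink each band by
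$$\tilde f_j=\Big(1-\frac{U_j}{\|Y_j\|^2}\Big)_+Y_j,\qquad U_j=\sum_i\hat\eta_i^2\|w_{ij}\|^2+q_j,\tag{6}$$
where $q_j=M^2\nu_j(n_j/\tau+\tau^4)$ and $\nu_j=1/((m-1)\epsilon_j)$. If $Y_j=0$, then $\tilde f_j=0$.

Independently in each $H_j$, draw a uniformly random orthonormal basis. Together with the remaining empirical eigenfunctions, these form a basis $\{\psi_k\}$ that does not use the labels. It is an eigenbasis of the operator obtained from $L^{\mathbf x}$ by rounding the eigenvalues in $B_j$ to $\epsilon_j$. The output is
$$\hat f_s=\arg\min_{f\in\Sigma_s}\|f-\tilde f\|,\qquad\tilde f=\sum_j\tilde f_j.\tag{7}$$

Throughout, $m\to\infty$ and $s=s_m\ge m^\beta$ for an arbitrary fixed $\beta>0$. We write
$$p=2r\alpha,\qquad d=\min\{s,m^{1/(p+\alpha+1)}\},\qquad\Delta=d^{-p}.$$
Our main result, Theorems 6 and 7, is
$$\inf_{\hat f\ s\text{-sparse}}\ \sup_{\rho\in\mathcal P}\mathbb E\|\hat f-f_\rho^\circ\|^2=\mathcal R(m,s)+o(\Delta),\tag{8}$$
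and algorithm (7) attains the right-hand side. Expectations include the randomization. One always has $\mathcal R(m,s)=O(\Delta)$, and $\mathcal R(m,s)\asymp\Delta$ when $\lambda_l\asymp l^{-\alpha}$.

The bound in [1, Theorem 12] contains the terms $\lambda_s^r+1/(\epsilon\sqrt m)$. With $\epsilon\asymp\lambda_s$, these give at best the squared error $m^{-r/(r+1)}$. The order $m^{-p/(p+\alpha+1)}$ was later shown to be minimax for regression [5], and minimax orders for spectral ranking algorithms were obtained in [6]. Finer results include error curves for analytic spectral filters [7] and instance-wise bounds, up to constants, for principal component regression [8]. These works do not determine the optimal constant under a sparsity budget.

Without a budget, (5) reduces to Pinsker's formula [9]. Without noise and in the coordinate basis, best $s$-term approximation of an ellipsoid was solved by Stepanets [10]. Closest in spirit to (8) is the exact trade-off of Zhu and Lafferty [11] between risk and number of bits in Gaussian white noise. We know of no earlier counterpart of (8) for the number of terms, even in that model.

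Several of our tools are borrowed. Rule (6) is a penalized blockwise Stein rule in the manner of [12]. Random rotation before compression, and the symmetry used in Theorem 1(iii), are familiar from distributed mean estimation [13]. The lower bound uses the score identity behind the van Trees inequality [14], and a concavity argument from transform coding [15] that is related to the question raised in [16].

## 2. The Representer Theorem

We first solve (7) and record the identities needed later. Write $\eta_i=y_i-f_\rho(x_i)$, and let $\mathbb E_\psi$ denote expectation over the random basis given $\mathbf z$.

**Theorem 1.** *(i) Problem (7) is solved by keeping the $s$ coefficients $\langle\tilde f,\psi_k\rangle$ of largest modulus, with ties broken by index. For every orthonormal basis and every $f\in\mathcal H_K$,*
$$\operatorname{dist}(f,\Sigma_s)^2=\sup_{\mu\ge0}\Big\{\sum_k\min\{\langle f,\psi_k\rangle^2,\mu\}-\mu s\Big\}.\tag{9}$$

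*(ii) One has $Y_j=P_jf_\rho^\circ+W_j$, where $W_j=\sum_i\eta_iw_{ij}$. Moreover, $\sum_iw_{ij}\otimes w_{ij}\preceq\nu_jP_j$.*

*(iii) The function $\mathbb E_\psi P_j\hat f_s$ is a multiple of $Y_j$.*

*Proof.* (i) The first assertion follows from Parseval's identity. In (9), the $s$ largest coefficients contribute at most $\mu s$ to the sum, so the expression in braces is at most the sum of the remaining squares. Equality holds when $\mu$ is the $(s+1)$st largest square.

(ii) By (1), we have $\sum_iw_{ij}=0$ and $\sum_if(x_i)w_{ij}=P_jf$ for $f\in\mathcal H_K$. Also $\sum_iw_{ij}\otimes w_{ij}=(L^{\mathbf x})^{-1}P_j/(m-1)$.

(iii) Let $O$ act as $-I$ on $H_j\cap Y_j^\perp$ and as $I$ on the orthogonal complement of that space. The basis $\{O\psi_k\}$ has the same law as $\{\psi_k\}$. It gives $\tilde f$ the same coefficients, so it produces the output $O\hat f_s$. Hence $O$ fixes $\mathbb E_\psi\hat f_s$. $\square$

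## 3. The Error Analysis

Positive constants $c,C$ may change from line to line. They, and all $O$ and $o$ terms, are uniform over $\rho\in\mathcal P$. An event holds *with overwhelming probability* if it fails with probability $O(m^{-k})$ for every $k$.

Put $\epsilon_*=d^{-\alpha}/\log\tau$. From (2) and $d^{p+\alpha+1}\le m$ we get
$$d\ge m^c,\qquad\epsilon_*^{2r}=o(\Delta),\qquad\frac1{m\epsilon_*}\le\frac{\Delta\log\tau}d,\qquad\#\{l:\lambda_l\ge\epsilon_*/2\}\le Cd\log\tau.\tag{10}$$

We begin with the properties of (5).

**Lemma 2.** *(i) The function $F_\mu$ is nondecreasing and 1-Lipschitz in each of $t$ and $v$, and*
$$h_\mu(t)\le F_\mu(t,v)\le\min\{t,\ v+h_\mu(t)\}.$$

*(ii) If $t_l'\le At_l+a_l$ and $v_l'\le Av_l+a_l'$, with $A>0$ and $a_l,a_l'\ge0$, then*
$$\Psi(\mathbf t',\mathbf v')\le A\Psi(\mathbf t,\mathbf v)+\sum_l(a_l+a_l').$$

*(iii) For admissible $\mathbf t$ and $\mathbf v$ as in (5), $\sum_lF_\mu(t_l,v_l)\le C\Delta+\mu d/2$. Consequently $\mathcal R(m,s)\le C\Delta$, and the supremum in $\Psi(\mathbf t,\mathbf v)$ may be restricted to $\mu\le2C\Delta/d$.*

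*Proof.* The function $h_\mu$ is nondecreasing and 1-Lipschitz. Both $b$ and $\gamma$ increase with $t$, and their sum is $t$. Raising $v$ raises $b$ by at most the increment and lowers $\gamma$ by the same amount as $b$ rises. Together with $F_\mu(0,v)=0$ and $F_\mu(t,0)=h_\mu(t)$, this proves (i).

Part (ii) follows from (i) and $F_{A\mu}(At,Av)=AF_\mu(t,v)$.

For (iii), at most $d/2$ indices satisfy $\lambda_l\ge2^\alpha Dd^{-\alpha}$. For each of them, $F_\mu\le v_l+\mu\le C\Delta/d+\mu$. For the other indices $F_\mu\le t_l$, and these $t_l$ sum to at most $C\Delta$. The consequences follow because $s\ge d$. $\square$

We use two known probability inequalities. For independent summands, the first follows from Pinelis's Bernstein inequality [17]. It extends to $U$-statistics by Minkowski's inequality, since these are averages of means of $\lfloor m/2\rfloor$ independent terms [18]. The second is the Hanson–Wright inequality [19].

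**Lemma 3.** *(i) Let $U$ be a $U$-statistic of order two based on $\mathbf x$, with a symmetric kernel taking values in a separable Hilbert space. Suppose the kernel has norm at most $B$ and second moment at most $V$. Then, for every $k\ge1$,*
$$(\mathbb E\|U-\mathbb EU\|^k)^{1/k}\le C_k\big(B/m+\sqrt{V/m}\big).$$

*(ii) Let $\eta$ have independent centered coordinates that are either bounded by $M$ or standard normal. For every matrix $A$, with probability at least $1-2e^{-\tau^2}$,*
$$|\eta^TA\eta-\mathbb E\,\eta^TA\eta|\le C(\tau\|A\|_{\rm HS}+\tau^2\|A\|).$$

The next lemma transfers the spectrum and the regularity condition to $L^{\mathbf x}$. It needs no gaps between eigenvalues.

**Lemma 4.** *With overwhelming probability,*
$$|\lambda_l^{\mathbf x}-\lambda_l|\le\frac{\lambda_l+\epsilon_*}\tau\ \text{ for all }l,\qquad\|L^rg-(L^{\mathbf x})^rg\|^2\le\frac\Delta\tau.\tag{11}$$

*Proof.* Let $A=(L+\epsilon_*)^{-1/2}$. Then $\operatorname{Tr}(ALA)\le C\epsilon_*^{-1/\alpha}\le Cd\log\tau$. This follows from (2) if $\alpha>1$ and from the trace bound if $\alpha=1$. Apply Lemma 3(i) to the kernel $A\zeta\otimes A\zeta$, with $B=2\kappa^2/\epsilon_*$ and $V=B\operatorname{Tr}(ALA)$. By (10), every $L^k$ norm of $\|A(L^{\mathbf x}-L)A\|_{\rm HS}$ is $O(\sqrt\Delta\log\tau)=O(m^{-c})$. Markov's inequality gives, with overwhelming probability,
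$$-(L+\epsilon_*)/\tau\preceq L^{\mathbf x}-L\preceq(L+\epsilon_*)/\tau.$$
The min-max principle yields the first claim.

For the second claim we show that every $L^k$ norm of $\|L^rg-(L^{\mathbf x})^rg\|$ is $O(\tau m^{-\min\{r,1/2\}})$. This suffices by Markov's inequality, because $\Delta\ge m^{-p/(p+\alpha+1)}$ and $p/(p+\alpha+1)<\min\{2r,1\}$.

*Case 1* ($r\ge1$). Expansion in the two eigenbases gives
$$\|L^r-(L^{\mathbf x})^r\|_{\rm HS}\le r(2\kappa^2)^{r-1}\|L-L^{\mathbf x}\|_{\rm HS},$$
and Lemma 3(i) applies.

*Case 2* ($r<1$). We have
$$L^rg-(L^{\mathbf x})^rg=\frac{\sin\pi r}\pi\int_0^\infty u^r(L^{\mathbf x}+u)^{-1}(L-L^{\mathbf x})g_u\,du,\qquad g_u=(L+u)^{-1}g.$$
The integrand is $u^r$ times a difference of resolvents applied to $g$, so its norm is at most $Ru^{r-1}$. We use this bound for $u\le1/m$.

For larger $u$, apply Lemma 3(i) to the kernel $\langle\zeta,g_u\rangle\zeta$, with $B=2\kappa^2R/u$ and $V=2\kappa^2\|L^{1/2}g_u\|^2\le C\min\{u^{-1},u^{-2}\}$. The integrand then has $L^k$ norm $O(m^{-1/2}u^{r-3/2})$ on $[1/m,1]$ and $O(m^{-1/2}u^{r-2})$ on $[1,\infty)$. Integration completes the proof. $\square$

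**Lemma 5.** *Write $f_j=P_jf_\rho^\circ$. With overwhelming probability, every band satisfies*
$$\|W_j\|^2\le U_j\le\|W_j\|^2+2q_j,\qquad\|W_j\|^2\le\sigma^2n_j\nu_j+q_j,\qquad\langle W_j,f_j\rangle^2\le q_j\|f_j\|^2.\tag{12}$$

*Proof.* Condition on $\mathbf x$. By Theorem 1(ii), the Gram matrix of $\{w_{ij}\}_{i\le m}$ has operator norm at most $\nu_j$ and Hilbert–Schmidt norm at most $\nu_j\sqrt{n_j}$. The same bounds hold for its diagonal part. The corresponding quadratic forms, $\|W_j\|^2$ and $\sum_i\eta_i^2\|w_{ij}\|^2$, have a common mean that is at most $\sigma^2n_j\nu_j$. By Lemma 3(ii), each deviates from this mean by at most
$$C\nu_j(\tau\sqrt{n_j}+\tau^2)=o(q_j).$$
The same lemma for a matrix of rank one gives $\langle W_j,f_j\rangle^2\le C\tau^2\nu_j\|f_j\|^2$. We take a union bound over the bands.

It remains to replace $\eta_i$ by $\hat\eta_i$. As in Theorem 1(ii), $f^{\rm pil}$ is a spectral projection of $f_\rho^\circ$ plus a noise term. On the event (11), the projection error is at most $Rm^{-r/4}+\sqrt\Delta$. The Gram matrix of the noise term has trace
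$$\frac1{m-1}\sum_{\lambda_l^{\mathbf x}\ge m^{-1/4}}\frac1{\lambda_l^{\mathbf x}}\le\frac{\sqrt m\operatorname{Tr}L^{\mathbf x}}{m-1}=O(m^{-1/2}).$$
Lemma 3(ii) therefore gives, with overwhelming probability,
$$\max_i|\hat\eta_i-\eta_i|\le\Big|\frac1m\sum_i\eta_i\Big|+2\kappa\|f^{\rm pil}-f_\rho^\circ\|=O(m^{-c}).$$
Hence $\sum_i|\hat\eta_i^2-\eta_i^2|\,\|w_{ij}\|^2=O(m^{-c}n_j\nu_j)=o(q_j)$, and (12) follows. $\square$

We can now bound the error of the algorithm.

**Theorem 6.** *Assume (2) and $s\ge m^\beta$. Then*
$$\sup_{\rho\in\mathcal P}\mathbb E\|\hat f_s-f_\rho^\circ\|^2\le\mathcal R(m,s)+o(\Delta).$$
*Moreover, $\|\hat f_s-f_\rho^\circ\|^2\le C\Delta$ with overwhelming probability.*

*Proof.* Write $f=f_\rho^\circ$ and $\check f=(L^{\mathbf x})^rg$. By Theorem 1(ii), $\|\hat f_s\|^2\le\sum_j\|Y_j\|^2=O(m\tau^2)$ for every sample. The samples violating (11) or (12) therefore contribute $o(\Delta)$ to the expectation. Fix a sample satisfying both.

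Call a band *principal* if $\epsilon_j\ge\epsilon_*$. By (11), $\lambda_l=(1+O(1/\tau))\epsilon_j$ for $l$ in a principal band $B_j$. Then (10) gives
$$\sum_{\rm principal}n_j\le Cd\log\tau,\qquad\sum_{\rm principal}q_j\le\frac{C\Delta\log\tau}d\Big(\frac{d\log\tau}\tau+\tau^6\Big)=o(\Delta).\tag{13}$$
All other empirical eigenvalues are below $2\epsilon_*$. The component of $f$ outside the principal bands thus has norm at most $R(2\epsilon_*)^r+\|f-\check f\|=o(\sqrt\Delta)$.

*Step 1: the shrinkage is nearly an orthogonal projection.* In a principal band, move the component of $W_j$ along $f_j$ from the noise to the signal. If $f_j=0$, nothing is moved. By (12), this gives
$$Y_j=f_j'+W_j',\qquad f_j'\perp W_j',\qquad\|f_j'-f_j\|^2\le q_j,\qquad0\le U_j-\|W_j'\|^2\le3q_j.$$
The projection of $f_j'$ onto the span of $Y_j$ is $f_j^*=(1-\|W_j'\|^2/\|Y_j\|^2)Y_j$, read as zero if $Y_j=0$. The map $u\mapsto(1-u^2/\|Y_j\|^2)_+Y_j$ is 2-Lipschitz on $[0,\infty)$. Hence $\|\tilde f_j-f_j^*\|^2\le12q_j$.

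In every band, the inequality $U_j\ge\|W_j\|^2$ implies
$$\|\tilde f_j\|\le2(\|Y_j\|-\|W_j\|)_+\le2\|f_j\|.$$
Let $f'$ and $f^*$ be the sums of $f_j'$ and $f_j^*$ over the principal bands. Using (13) on these bands and the last bound on the others, we obtain
$$\|f'-f\|^2+\|f'-\check f\|^2+\|\tilde f-f^*\|^2=o(\Delta).\tag{14}$$

For $l$ in a principal band $B_j$, put $t_l'=\|f_j'\|^2/n_j$ and $v_l'=\|W_j'\|^2/n_j$. Put $t_l'=v_l'=0$ for all other $l$. Orthogonality gives
$$\|f^*-f'\|^2=\sum_lb(t_l',v_l'),\qquad\frac{\|f_j^*\|^2}{n_j}=\gamma(t_l',v_l')=:\gamma_l'\quad(l\in B_j).\tag{15}$$

*Step 2: the cost of keeping $s$ terms.* For a large constant $C_0$, the bands with $\epsilon_j\ge C_0d^{-\alpha}$ contain at most $d/2$ indices. The part of $f^*$ in the other bands has squared norm $O(\Delta)$, by (14) and $\|f_j^*\|\le\|f_j'\|$. So for $f^*$, the expression in braces in (9) is at most $C\Delta-\mu d/2$. For every realization of the basis, it follows that $\operatorname{dist}(f^*,\Sigma_s)^2\le C\Delta$ and that only $\mu\le\mu_0:=2C\Delta/d$ matters.

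The squared coordinates of $f_j^*$ in the random basis have the joint law of $(\gamma_l'\xi_l^2/\chi_j)_{l\in B_j}$. Here the $\xi_l$ are independent standard normal variables and $\chi_j=n_j^{-1}\sum_{l\in B_j}\xi_l^2$. We have
$$\min\{u/\chi_j,\mu\}\le\min\{u,\mu\}+\mu|1-\chi_j|,\qquad\mathbb E|1-\chi_j|\le\sqrt{2/n_j}.$$
Also,
$$\sum_{l\in B_j}\min\{\gamma_l'\xi_l^2,\mu\}=\int_0^\mu\#\{l\in B_j:\gamma_l'\xi_l^2>u\}\,du,$$
and the integrand has standard deviation at most $\sqrt{n_j}/2$. Therefore
$$\mathbb E\sup_{\mu\le\mu_0}\sum_{l\in B_j}\big(\min\{\gamma_l'\xi_l^2/\chi_j,\mu\}-h_\mu(\gamma_l')\big)\le2\mu_0\sqrt{n_j}.$$
By (13) and the Cauchy–Schwarz inequality, these errors sum to $O(\mu_0\tau\sqrt{d\log\tau})=o(\Delta)$. Combining this with (9) and (15) yields
$$\|f^*-f'\|^2+\mathbb E_\psi\operatorname{dist}(f^*,\Sigma_s)^2\le\Psi(\mathbf t',\mathbf v')+o(\Delta).\tag{16}$$

*Step 3: comparison with (5).* Put $t_l=\lambda_l^{2r}\|P_jg\|^2/n_j$ for $l$ in a principal band $B_j$, and $t_l=0$ otherwise. This sequence is admissible. For fixed $\delta>0$ and $l$ in a principal band $B_j$,
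$$t_l'\le(1+\delta+o(1))t_l+(1+\delta^{-1})\frac{\|P_j(f'-\check f)\|^2}{n_j},\qquad v_l'\le(1+o(1))v_l+\frac{q_j}{n_j}.$$
Apply Lemma 2 with (13) and (14), and then let $\delta\to0$. The result is
$$\Psi(\mathbf t',\mathbf v')\le\mathcal R(m,s)+o(\Delta).\tag{17}$$

*Step 4: conclusion.* Since $f_j^*-f_j'\perp Y_j$, Theorem 1(iii) gives
$$\mathbb E_\psi\|\hat f_s-f'\|^2=\|f^*-f'\|^2+\mathbb E_\psi\|\hat f_s-f^*\|^2.$$
By (7), $\|\hat f_s-f^*\|\le\operatorname{dist}(f^*,\Sigma_s)+2\|\tilde f-f^*\|$. Now (14), (16), and (17) prove the first assertion.

For every realization of the basis, both $\|\hat f_s-f^*\|$ and $\|f^*-f\|$ are $O(\sqrt\Delta)$. This proves the second assertion. $\square$

## 4. The Lower Bound

The next theorem holds for each given kernel and marginal, even if the learner knows them.

**Theorem 7.** *Assume (2) and $s\ge m^\beta$. Uniformly over $s$-sparse algorithms $\hat f$,*
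$$\sup_{\rho\in\mathcal P}\mathbb E\|\hat f-f_\rho^\circ\|^2\ge\mathcal R(m,s)-o(\Delta).$$

*Proof.* *Step 1: the prior.* Take an admissible $\mathbf t$ with $\Psi(\mathbf t,\mathbf v)\ge\mathcal R(m,s)-\Delta/\tau$. We modify it three times, using Lemma 2 and (10).

First, set $t_l=0$ whenever $\lambda_l<\epsilon_*$. This lowers $\Psi$ by at most $R^2\epsilon_*^{2r}=o(\Delta)$. The set $I=\{l:t_l>0\}$ now has $O(d\log\tau)$ elements, and $v_l\le C(\Delta/d)\log\tau$ on $I$.

Second, cap each $t_l$ at $\bar t=\tau\Delta/d$. For $\mu\le C\Delta/d$, each capped term decreases by at most
$$v_l+\mu-F_\mu(\bar t,v_l)\le\frac{v_l^2}{\bar t}+\mu\sqrt{\frac\mu{\gamma(\bar t,v_l)}}=O\Big(\frac\Delta{d\sqrt\tau}\Big).$$
The total decrease is $o(\Delta)$.

Third, multiply $\mathbf t$ by $1-1/\tau$, at a cost of $O(\Delta/\tau)$.

Write $b_l=b(t_l,v_l)$ and $\gamma_l=\gamma(t_l,v_l)$ for the resulting sequence. There is a $\mu\le C\Delta/d$ such that
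$$\sum_Ib_l+\sum_Ih_\mu(\gamma_l)-\mu s\ge\mathcal R(m,s)-o(\Delta),\tag{18}$$
and both sums are $O(\Delta)$.

Let $\theta=\sum_I\theta_l\phi_l$ with independent $\theta_l\sim N(0,t_l)$. Both $\sum_It_l$ and $\max_I\lambda_l^{-2r}t_l$ are $O(m^{-c})$, while $\mathbb E\|L^{-r}\theta\|^2\le(1-1/\tau)R^2$. By Lemma 3(ii), the event
$$\Omega=\{\|L^{-r}\theta\|\le R,\ \|\theta\|\le\sigma/(4\kappa)\}$$
has overwhelming probability.

*Step 2: the labels.* Put $\bar\phi_l=\phi_l-\int\phi_l\,d\rho_X$ and $u_\theta=\sum_l\theta_l\bar\phi_l$. Then
$$\int\bar\phi_l\bar\phi_k\,d\rho_X=\lambda_l\delta_{lk},\qquad\sum_l\bar\phi_l(x)^2\le4\kappa^2,\qquad\|u_\theta\|_\infty\le2\kappa\|\theta\|.$$
Let $T$ clip real numbers to $[-\sigma/2,\sigma/2]$. Define $\rho_\theta$ by $y=\sigma(1+\omega)$, where $\omega\in\{-1,1\}$ has conditional mean $T(u_\theta(x))/\sigma$. On $\Omega$, the measure $\rho_\theta$ belongs to $\mathcal P$ and has target $\theta$.

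Projecting $\hat f$ onto a fixed centered ball containing all targets preserves sparsity and does not increase the error. We may thus assume that $\hat f$ is bounded. The complement of $\Omega$ then contributes $o(\Delta)$, so it suffices to bound the Bayes risk $\mathbb E\|\hat f-\theta\|^2$ from below.

*Step 3: the posterior mean.* Write $u_i=u_\theta(x_i)$. Using common uniform variables, couple the $\omega_i$ with independent fair signs $\omega_i^0$, independent of $(\theta,\mathbf x)$, so that
$$\mathbb P(\omega_i\ne\omega_i^0\mid\theta,\mathbf x)=|T(u_i)|/(2\sigma).$$
For $l\in I$ put
$$A_l=\frac\sigma{m\lambda_l}\sum_i\omega_i\bar\phi_l(x_i),\qquad A_l^0=\frac\sigma{m\lambda_l}\sum_i\omega_i^0\bar\phi_l(x_i),\qquad S_l=\sum_i\frac{\omega_iT'(u_i)\bar\phi_l(x_i)}{\sigma+\omega_iT(u_i)}.$$
Here $S_l$ is the derivative of the log-likelihood in $\theta_l$. The likelihood is positive, bounded, and Lipschitz in $\theta$. Integration by parts therefore gives $\mathbb E[S_l-\theta_l/t_l\mid\mathbf z]=0$. With $w_l=t_l/(t_l+v_l)$, the posterior mean $\bar\theta$ satisfies
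$$\bar\theta_l=w_l\,\mathbb E[\theta_l+v_lS_l\mid\mathbf z].\tag{19}$$

Given $(\theta,x_i)$, the two variables
$$\frac{\sigma\omega_iT'(u_i)}{\sigma+\omega_iT(u_i)}-\omega_i^0\qquad\text{and}\qquad\omega_i-\omega_i^0$$
have second moments at most $C|u_i|\le C\|\theta\|$, and the first is centered. Given $\theta$, both $v_lS_l-A_l^0$ and $A_l-\theta_l-A_l^0$ thus have variance at most $Cv_l\|\theta\|$. The former has mean zero. The latter has mean
$$\lambda_l^{-1}\int(T(u_\theta)-u_\theta)\bar\phi_l\,d\rho_X,$$
which vanishes on $\Omega$ and is always at most $C\epsilon_*^{-1/2}\|\theta\|$ in modulus. Since $\sum_Iv_l\le C\Delta\log^2\tau$ and $\mathbb E\|\theta\|=O(m^{-c})$, we obtain
$$\sum_I\mathbb E(v_lS_l-A_l^0)^2+\sum_I\mathbb E(A_l-\theta_l-A_l^0)^2=o(\Delta).$$
As $A_l$ is a function of $\mathbf z$, (19) and Jensen's inequality give $\sum_I\mathbb E(\bar\theta_l-w_lA_l)^2=o(\Delta)$. Hence
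$$\mathbb E\|\bar\theta-\Theta\|^2=o(\Delta),\qquad\Theta:=\sum_Iw_l(\theta_l+A_l^0)\phi_l.\tag{20}$$

Direct calculation gives $\mathbb E\|\Theta-\theta\|^2=\sum_Ib_l$. Also,
$$\mathbb E\|\hat f-\theta\|^2=\mathbb E\|\bar\theta-\theta\|^2+\mathbb E\|\hat f-\bar\theta\|^2.$$
By (18), (20), and the triangle inequality in $L^2$, it remains to prove
$$\mathbb E\|\hat f-\Theta\|^2\ge\sum_Ih_\mu(\gamma_l)-\mu s-o(\Delta).\tag{21}$$

*Step 4: an arbitrary basis.* If $\mu<\Delta/(d\tau)$, the sum in (21) is at most $|I|\mu=o(\Delta)$, and (21) holds. Assume otherwise, and let $\{\psi_k\}$ be the basis of the algorithm. By (9),
$$\|\hat f-\Theta\|^2+\mu s\ge\sum_k\min\{\langle\Theta,\psi_k\rangle^2,\mu\}.\tag{22}$$
Write
$$\Theta=\sum_Iw_l\theta_l\phi_l+\sum_i\omega_i^0a_i,\qquad a_i=\frac\sigma m\sum_I\frac{w_l\bar\phi_l(x_i)}{\lambda_l}\phi_l.$$
Then $\|a_i\|\le C(\Delta/d)\log\tau$ and $\sum_i\mathbb E\|a_i\|^2=\sum_Iw_l^2v_l\le\sum_Ib_l=O(\Delta)$. Because the basis does not use the labels, $(\theta,\omega^0)$ is independent of $(\mathbf x,\{\psi_k\})$.

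Fix $\delta\in(0,1)$. By smoothing and rescaling, choose a function $\vartheta$ with
$$(1-\delta)\min\{u^2,\mu\}\le\vartheta(u)\le\min\{u^2,\mu\},\qquad|\vartheta'''|\le C_\delta\mu^{-1/2}.$$
Following Lindeberg, replace the $\omega_i^0$ one at a time by independent standard normal variables. By Taylor's formula, $\sum_k\mathbb E\vartheta(\langle\Theta,\psi_k\rangle)$ changes by at most
$$C_\delta\mu^{-1/2}\sum_{i,k}\mathbb E|\langle a_i,\psi_k\rangle|^3\le C_\delta\mu^{-1/2}\sum_i\mathbb E\|a_i\|^3=o(\Delta).$$

After the replacement, the vector is conditionally a centered Gaussian with covariance $\Gamma=\operatorname{diag}(w_l^2t_l)+\sum_ia_i\otimes a_i$. The second summand has entries $w_lw_{l'}\sqrt{v_lv_{l'}}\,E_{ll'}$, where
$$E_{ll'}=\frac1m\sum_i\frac{\bar\phi_l(x_i)\bar\phi_{l'}(x_i)}{\sqrt{\lambda_l\lambda_{l'}}},\qquad\mathbb E\|E-\mathrm{Id}\|_{\rm HS}^2\le\frac{4\kappa^2|I|}{m\epsilon_*}\to0.$$
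Since $w_l^2(t_l+v_l)=\gamma_l$, we have $\Gamma\succeq(1-\delta)\operatorname{diag}(\gamma_l)$ with probability $1-o(1)$.

The function $h_\mu$ is nondecreasing and concave, and it vanishes at zero. On the event just described, Jensen's inequality and Parseval's identity give
$$\sum_kh_\mu(\langle\Gamma\psi_k,\psi_k\rangle)\ge(1-\delta)\sum_k\sum_{l\in I}\langle\psi_k,\phi_l\rangle^2h_\mu(\gamma_l)=(1-\delta)\sum_Ih_\mu(\gamma_l).$$
The right-hand side of (22) therefore has expectation at least $(1-\delta)^2\sum_Ih_\mu(\gamma_l)-o(\Delta)$. The sum is $O(\Delta)$, so letting $\delta\to0$ proves (21). $\square$

## 5. The Learning Rates

We now evaluate (5) for polynomially decaying eigenvalues. Define
$$G(z)=\mathbb E\big[\xi^2\mathbf 1_{|\xi|\le z}\big],\qquad c_p=\big(\mathbb E\,G(|\xi|)^{1/p}\big)^p,$$
and
$$N_m=\Big(\frac{(r\alpha+\alpha+1)(p+\alpha+1)R^2D^{2r+1}m}{r\alpha\,\sigma^2}\Big)^{\frac1{p+\alpha+1}},\qquad\mathcal R_m=\frac{r\alpha\,\sigma^2N_m^{\alpha+1}}{(\alpha+1)(r\alpha+\alpha+1)Dm}.$$
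The last two quantities are Pinsker's bandwidth and risk for this problem.

**Theorem 8.** *If $\lambda_l\asymp l^{-\alpha}$, then $\mathcal R(m,s)\asymp\Delta$. The minimax risk in (8) and the worst-case risk of $\hat f_s$ are then both $(1+o(1))\mathcal R(m,s)$. If moreover $\lambda_l\sim Dl^{-\alpha}$, the following hold.*

*(i) When $s=o(N_m)$, one has $\mathcal R(m,s)\sim c_pR^2\lambda_s^{2r}$. For $p\ge1$, $c_p\le\frac12-\frac1\pi$.*

*(ii) One always has $\mathcal R(m,s)\ge(1-o(1))\mathcal R_m$. Further, $\mathcal R(m,s)\sim\mathcal R_m$ if and only if $\liminf s/N_m\ge1$.*

*Proof.* For small $c$, the sequence equal to $t=c\Delta/d$ on $d<l\le5d$ and to zero elsewhere is admissible. If $d=m^{1/(p+\alpha+1)}$, then $v_l\asymp t$ on this range, and $\mu=0$ gives a lower bound of order $\Delta$. If $d=s$, take $\mu=t$ and use $F_t(t,v)\ge h_t(t)\ge0.3t$. The upper bound is Lemma 2(iii).

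(i) Let $a=c_p^{1/p}$ and $z(u)=G^{-1}(u^p)$ for $0<u<1$. The function $u\mapsto\mathbb P(|\xi|>z(u))$ is decreasing, with integral $a$. We use
$$h_\mu(t)\le tG(z)+\mu\,\mathbb P(|\xi|>z),\quad\text{with equality when }tz^2=\mu.\tag{23}$$

For the upper bound put $N=(s-\sqrt s)/a$. Take $z_l=0$ for $l\le\sqrt s$ and $z_l=z(l/N)$ for $\sqrt s<l<N$. Then $\sum_{l<N}\mathbb P(|\xi|>z_l)\le s$. Lemma 2(i) and (23) give
$$\mathcal R(m,s)\le\sum_{l<N}v_l+R^2\sup_{l>\sqrt s}\lambda_l^{2r}(l/N)^p=(1+o(1))R^2D^{2r}N^{-p}.$$

For the lower bound put $N=(s+\sqrt s+1)/a$ and $z_l=z(l/N)$. Now $\sum_{\sqrt s<l<N}\mathbb P(|\xi|>z_l)\ge s$. Take $t_l=\mu/z_l^2$ on this range and zero elsewhere, with $\mu$ chosen so that $\sum\lambda_l^{-2r}t_l=R^2$. Equality in (23) gives
$$\mathcal R(m,s)\ge\sum_lt_l(l/N)^p=(1+o(1))R^2D^{2r}N^{-p}.$$
In both cases $N^{-p}\sim c_ps^{-p}$.

For $p\ge1$, let $\xi'$ be an independent copy of $\xi$. Jensen's inequality gives
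$$c_p\le\mathbb EG(|\xi|)=\tfrac12\mathbb E\min\{\xi^2,\xi'^2\}=\tfrac12-\tfrac1\pi.$$

(ii) Let $t_l=v_l((N_m/l)^{r\alpha}-1)_+$. Riemann sums give $\sum\lambda_l^{-2r}t_l\to R^2$ and $\sum b(t_l,v_l)\sim\mathcal R_m$. Rescale $\mathbf t$ by a factor $1+o(1)$ to make it admissible. Taking $\mu=0$ proves the first claim.

Suppose $s\le(1-3\delta)N_m$ along a subsequence, for some $\delta>0$. For $\delta N_m\le l\le(1-\delta)N_m$ we have $\gamma(t_l,v_l)\ge c_\delta\mathcal R_m/N_m$. Choose $\mu=c_\delta'\mathcal R_m/N_m$ so small that $h_\mu(\gamma(t_l,v_l))\ge(1-\delta/2)\mu$ on this range. Then
$$\sum_lh_\mu(\gamma(t_l,v_l))-\mu s\ge(\delta/2-o(1))\mu N_m.$$
So $\mathcal R(m,s)/\mathcal R_m$ stays bounded away from one along the subsequence.

Conversely, suppose $k=\min\{s,\lfloor N_m\rfloor\}\sim N_m$. Put $w_l=1-(\lambda_k/\lambda_l)^r$. Use $F_\mu(t,v_l)\le(1-w_l)^2t+w_l^2v_l+\mu$ for $l\le k$, and $F_\mu(t,v_l)\le t$ for $l>k$. This gives
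$$\mathcal R(m,s)\le R^2\lambda_k^{2r}+\sum_{l\le k}w_l^2v_l\sim\mathcal R_m.\qquad\square$$

Our last theorem shows that the rotation cannot be omitted. Its condition $p\ge1$ is implied by the condition $2r\alpha>1$ in [1, Theorem 13]. Its first constant is the one given by the formula of Stepanets [10].

**Theorem 9.** *Let $\lambda_l\sim Dl^{-\alpha}$ and $\lambda_l-\lambda_{l+1}\ge c_0l^{-\alpha-1}$ for some $c_0>0$. Let $p\ge1$ and $s=o(N_m)$. Every algorithm that outputs a combination of at most $s$ of the functions $\phi_l^{\mathbf x}$ satisfies*
$$\sup_{\rho\in\mathcal P}\mathbb E\|\hat f-f_\rho^\circ\|^2\ge(1-o(1))\Big(\frac p{p+1}\Big)^pR^2\lambda_s^{2r}.$$
*If it uses only $\phi_1^{\mathbf x},\dots,\phi_s^{\mathbf x}$, the factor $(p/(p+1))^p$ can be replaced by $1$.*

*Proof.* For $l\le2s$, let $Q_l$ be the spectral projection of $L^{\mathbf x}$ for the interval with center $\lambda_l$ and radius $c_0l^{-\alpha-1}/3$. These intervals are disjoint. Lemma 3(i) gives $\mathbb E\|(L^{\mathbf x}-\lambda_l)\phi_l\|^2\le C\lambda_l/m$. Since $s^{\alpha+2}\le s^{p+\alpha+1}=o(m)$, we get, uniformly in $l\le2s$,
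$$\mathbb E\|\phi_l-Q_l\phi_l\|^2\le Cl^{\alpha+2}/m=o(1).\tag{24}$$

Put $n=\lceil(1+1/p)s\rceil$ and $a^2=R^2/\sum_{l\le n}\lambda_l^{-2r}$. With independent fair signs $e_l$, let
$$\theta=a\sum_{l\le n}e_l\phi_l,\qquad\theta'=a\sum_{l\le n}e_lQ_l\phi_l.$$
Then $\|L^{-r}\theta\|=R$ and $\|\theta\|\to0$, so the measure $\rho_\theta$ of Section 4 lies in $\mathcal P$ for large $m$. By (24), $\mathbb E\|\theta-\theta'\|^2=o(na^2)$.

At least $n-s$ of the projections $Q_1,\dots,Q_n$ annihilate $\hat f$. Hence
$$\|\hat f-\theta'\|^2\ge a^2\Big(n-s-\sum_{l\le n}\|\phi_l-Q_l\phi_l\|^2\Big).$$
The first claim follows because $a^2(n-s)\sim(p/(p+1))^pR^2\lambda_s^{2r}$.

For the second claim, fix $\delta\in(0,1)$ and let $k=\lceil(1+\delta)s\rceil$. By (24), the expected number of $l<k$ with $Q_l=0$ is $o(s)$. With probability $1-o(1)$, at least $s$ empirical eigenvalues therefore lie above the $k$th interval, and then $Q_k\hat f=0$. By (24), the target $R\lambda_k^r\phi_k$ gives risk at least $(1-o(1))R^2\lambda_k^{2r}$. Let $\delta\to0$. $\square$

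*Remark 10.* Under the assumptions of Theorem 9, the asymptotic worst-case squared errors compare as follows, in units of $R^2\lambda_s^{2r}$.

| Method with at most $s$ terms | Constant |
|---|---|
| Truncation (4) of [1] | at least $1$ |
| Any selection of empirical eigenfunctions, for example by the penalties of [2, 3] | at least $(p/(p+1))^p>0.367$ |
| Algorithm (7), optimal among all $s$-sparse algorithms | $c_p\le\frac12-\frac1\pi<0.1817$ |

*Remark 11.* For $r\ge1$, Theorem 13 of [1] uses about $m^{1/(p-1)}$ terms. By Theorem 8, $(1+o(1))N_m\asymp m^{1/(p+\alpha+1)}$ terms are necessary and sufficient to attain the unrestricted minimax constant. The rate $m^{-1/2}$ displayed in that theorem of [1] does not conflict with Theorem 7. Its prefactor contains $\epsilon^{-1}$, and $\epsilon\le\lambda_s^{\mathbf x}\le2\kappa^2/s$ tends to zero.

*Remark 12.* Algorithm (7) uses none of $r,R,\alpha,D,\sigma$, and $s$ enters only in the final truncation. One ordering of the features therefore serves all budgets $s\ge m^\beta$. Taking $s=m$ leaves no parameter to choose, which addresses the question in [1, Remark 14] for the modified algorithm. Our statements are asymptotic, and the logarithmic penalty in (6) has not been tuned for moderate sample sizes.

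## References

[1] M. Xu, Q. Fang, and S. Wang, "Convergence analysis of an empirical eigenfunction-based ranking algorithm with truncated sparsity," *Abstract and Applied Analysis*, vol. 2014, Article ID 197476, 2014.

[2] X. Guo and D.-X. Zhou, "An empirical feature-based learning algorithm producing sparse approximations," *Applied and Computational Harmonic Analysis*, vol. 32, pp. 389–400, 2012.

[3] X. Guo, J. Fan, and D.-X. Zhou, "Sparsity and error analysis of empirical feature-based regularization schemes," *Journal of Machine Learning Research*, vol. 17, no. 89, pp. 1–34, 2016.

[4] H. Chen, "The convergence rate of a regularized ranking algorithm," *Journal of Approximation Theory*, vol. 164, pp. 1513–1519, 2012.

[5] G. Blanchard and N. Mücke, "Optimal rates for regularization of statistical inverse learning problems," *Foundations of Computational Mathematics*, vol. 18, pp. 971–1013, 2018.

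[6] Z.-C. Guo, T. Hu, and L. Shi, "Distributed spectral pairwise ranking algorithms," *Inverse Problems*, vol. 39, no. 2, 2023.

[7] Y. Li, W. Gan, Z. Shi, and Q. Lin, "Generalization error curves for analytic spectral algorithms under power-law decay," arXiv:2401.01599, 2024.

[8] J. Kim, H. Fu, P. Bartlett, J. D. Lee, and J. Wu, "Principal component regression dominates all monotone spectral filters for linear regression," arXiv:2609.39440, 2026.

[9] M. S. Pinsker, "Optimal filtering of square-integrable signals in Gaussian noise," *Problems of Information Transmission*, vol. 16, pp. 120–133, 1980.

[10] A. I. Stepanets, "Approximation characteristics of spaces $S^p_\varphi$," *Ukrainian Mathematical Journal*, vol. 53, pp. 446–475, 2001.

[11] Y. Zhu and J. Lafferty, "Quantized minimax estimation over Sobolev ellipsoids," *Information and Inference*, vol. 7, pp. 31–82, 2018.

[12] L. Cavalier and A. B. Tsybakov, "Sharp adaptation for inverse problems with random noise," *Probability Theory and Related Fields*, vol. 123, pp. 323–354, 2002.

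[13] S. Vargaftik, R. Ben Basat, A. Portnoy, G. Mendelson, Y. Ben-Itzhak, and M. Mitzenmacher, "DRIVE: one-bit distributed mean estimation," in *Advances in Neural Information Processing Systems*, vol. 34, 2021.

[14] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, pp. 59–79, 1995.

[15] V. K. Goyal, J. Zhuang, and M. Vetterli, "Transform coding with backward adaptive updates," *IEEE Transactions on Information Theory*, vol. 46, pp. 1623–1633, 2000.

[16] S. Mallat and O. Zeitouni, "A conjecture concerning optimality of the Karhunen–Loève basis in nonlinear reconstruction," arXiv:1109.0489, 2011.

[17] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *The Annals of Probability*, vol. 22, pp. 1679–1706, 1994.

[18] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, pp. 13–30, 1963.

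[19] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electronic Communications in Probability*, vol. 18, no. 82, pp. 1–9, 2013.
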